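# When Should a Treatment Budget Be Divided? Finite-Horizon SIS Control with General Budgets and Cross-Infection

Claude

*Autonomous unpublished manuscript*

**Abstract**

A health authority treats $R\ge2$ heterogeneous groups, at constant marginal cost, to minimize the discounted cost of SIS infections over a finite horizon. Anderson, Laxminarayan, and Salant showed that it should fund one group at a time, provided that the groups are isolated and budgets are too tight to cover any one of them. This paper determines what survives without these provisos.

For isolated groups and arbitrary budgets, the last $m$ decision periods of an optimal plan contain at most $m$ instances of a partially treated group, for every $m$, if final-period ties are broken in a fixed order. Every pattern obeying these bounds is uniquely optimal in some example with a constant budget.

With cross-infection, the answer turns on an explicit inequality for each pair of groups. If every pair satisfies it and budgets are tight, then over a fixed calendar horizon the authority focuses in all but a bounded number of periods, however short the periods are. If some pair violates it, persistent division is optimal for suitable values of the other parameters. In continuous time, with budgets of bounded variation, the inequalities are necessary and sufficient for every optimal plan, whatever the other parameters, to partially treat at most one group at almost every instant.

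## 1 Introduction

Treatment programs seldom have enough money for every patient, and the populations they serve are seldom alike. A budget that is negligible for a city may cover all the sick in a village, and infection passes between the two. Should an agency finish treating one population before it starts on another? Or can it be best to serve several while finishing none?

Anderson, Laxminarayan, and Salant (2010, 2012), henceforth ALS, give an answer under two restrictions. If infection never crosses between groups, and no budget can treat all the sick in any group, then each period's budget should go to a single group. This is their Theorem 7. (Numbering refers to the 2010 version.) Their proof needs a concave minimized cost function, and dropping either restriction can destroy that concavity.

This paper drops both. Once a group can be treated in full, focusing naturally means that at most one group is *partially* treated. ALS report, in footnotes 6 and 12, that this property holds for two identical groups. It turns out to fail for heterogeneous groups, where an optimal budget may be divided among arbitrarily many. Each additional partially treated group must, however, be matched by a later period in which the budget exactly covers a set of whole groups (Theorem 1). The resulting bounds contain the ALS theorem, and they are the only restrictions on the numbers of partially treated groups (Theorem 2).

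Cross-infection supplies a different reason to divide. Let $\beta^{ij}$ be the transmission rate from group $j$ to group $i$, and let $w^i$ be the cost of a cure in group $i$. Call the pair $i,j$ *assortative* if

$$\frac{\beta^{ii}-\beta^{ji}}{w^i}+\frac{\beta^{jj}-\beta^{ij}}{w^j}>0. \tag{1}$$

Under tight budgets and over a fixed calendar horizon, an assortative pair shares the budget in only a bounded number of periods, whatever the rest of the contact network (Theorem 3). Any other pair shares it in every decision period but the last, for suitable values of the remaining parameters (Theorem 4). Both results extend to sets of any size. In continuous time the exceptional periods disappear, and tight budgets can be replaced by any budget of bounded variation (Theorem 6).

Besides ALS, the closest work is Rowthorn et al. (2009), who study two symmetric interconnected regions and support with simulations the rule of serving the less infected region first. Brandeau et al. (2003) and Dangerfield et al. (2019) study allocation among independent populations. Delmas et al. (2021) show, for static vaccination, that optimal strategies differ sharply between assortative and disassortative mixing. I know of no earlier characterization of optimal division in the dynamic treatment problem with heterogeneous groups.

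The proofs perturb whole plans, so they never use the curvature of the minimized cost function. Three ideas are borrowed. The counting in Theorem 1 is that of basic solutions in reverse convex programming (Hillestad and Jacobsen 1980). Related degeneracies arise in linear relaxations of restless bandits (Gast et al. 2021). Lemma 2 uses second-order multipliers that depend on the direction of perturbation (Ben-Tal 1980). Testing an interior policy by oscillating around it goes back to Kelley (1964) and Goh (1966). In the present problem that test reduces to a condition free of states and costates, and the condition has a converse in which division is globally optimal.

Section 2 allows arbitrary budgets, and Section 3 adds cross-infection. Section 4 considers a wealth constraint and continuous reallocation. Section 5 concludes.

## 2 The authority's problem with arbitrary budgets

### 2.1 Assumptions

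Group $i$ has $N^i$ members. In period $t$, $I^i_t$ of them are infected and $F^i_t$ are treated. Symbols without a group superscript denote vectors, and $\circ$ is the coordinatewise product. Division of vectors is also coordinatewise. Infections lie in $X=\prod_i[0,N^i]$ and evolve according to

$$I_{t+1}=\Gamma(I_t)-\alpha\circ F_t.$$

The cure rates $\alpha^i$, treatment prices $p^i$, social costs $s^i$, budgets $M_t$, and initial infections $I^i_1$ are strictly positive.

**Assumption 1.** *The map $\Gamma:X\to X$ is continuous, each $\Gamma^i$ is concave, and $s\cdot\Gamma$ is strictly concave. Each function $\Gamma^i(I)-\alpha^iI^i$ is nonnegative, nondecreasing in every coordinate, and strictly increasing in $I^i$.*

The leading case is the ALS model of isolated groups:

$$\Gamma^i(I)=(1-\mu^i)I^i+\theta^iI^i(1-I^i/N^i),\qquad \mu^i,\theta^i>0,\quad \mu^i+\theta^i+\alpha^i<1. \tag{2}$$

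The assumption also permits migration. One may add $\sum_j(m^{ij}I^j-m^{ji}I^i)$ to (2), if the rates $m^{ij}\ge0$ preserve population sizes and $\mu^i+\theta^i+\alpha^i+\sum_jm^{ji}<1$.

### 2.2 Minimizing social cost

A plan $F=(F_1,\dots,F_{T-1})$ is feasible if $0\le F_t\le I_t$ and $p\cdot F_t\le M_t$ for all $t$. Infections remain positive under any feasible plan. The authority minimizes

$$J=\sum_{t=1}^T\delta^{t-1}s\cdot I_t,\qquad 0<\delta\le1.$$

A minimum exists by compactness.

A group is *untreated* if $F^i_t=0$, *fully treated* if $F^i_t=I^i_t$, and *partially treated* otherwise. Let $K_t$ be the set of partially treated groups, and let $k_t=|K_t|$. A period is *exact* if its budget is exhausted and $k_t=0$. Budgets are *tight* if no feasible plan ever fully treats a group. Tight budgets admit no exact periods.

The problem in period $T-1$ is linear, and it is solved by serving groups in decreasing order of $s^i\alpha^i/p^i$. Throughout the discrete-time analysis, optimal plans are understood to break ties in this last ranking by group index. Thus $k_{T-1}\le1$.

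**Lemma 1.** *An optimal plan leaves part of a period's budget unspent only if it fully treats every group in that period.*

*Proof.* Otherwise, treat slightly more people in that period. In each later period $u$, treat in group $i$ the smaller of the original number $F^i_u$ and the number now infected. The resulting transition,

$$I\mapsto\max\{\Gamma^i(I)-\alpha^iF^i_u,\ \Gamma^i(I)-\alpha^iI^i\},$$

is nondecreasing. Infections therefore fall at once and never exceed their original levels, so $J$ falls. □

### 2.3 Three periods

An example shows why division can pay. In (2), take two groups with $T=3$, $\delta=0.9$, $M_t=50$, $p^i=1$, $\alpha^i=0.5$, $N^i=10^4$, and $I^i_1=100$. Let $(\mu,\theta,s)$ equal $(0.42,0.02,3)$ in group $A$ and $(0.05,0.35,2)$ in group $B$.

If the first budget treats $x$ people in $A$ and $50-x$ in $B$, then $I^A_2=59.98-x/2$ and $I^B_2=104.65+x/2$. Group $A$ has priority in period 2, and money is left over for $B$ precisely when $x>19.96$. Hence, for $x\ne19.96$,

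$$\frac{J'(x)}{\delta}=\bigl(1+\delta\Gamma^{B\prime}(I^B_2)\bigr)-\frac32\bigl(1+\delta\Gamma^{A\prime}(I^A_2)\bigr)+\frac{\delta}{4}\mathbf 1\{x>19.96\}.$$

Here $\Gamma^{A\prime}\in[0.59,0.6]$ and $\Gamma^{B\prime}\in[1.29,1.3]$. The first two terms thus total between $-0.15$ and $-0.12$, while $\delta/4=0.225$. The unique optimum is $x=19.96$, so both groups are partially treated.

The authority treats just enough of group $A$ to bring it within the next budget. The division in period 1 is matched by an exact period 2.

### 2.4 Any finite number of periods

Such a match is always required.

**Theorem 1.** *Under Assumption 1, every optimal plan satisfies, for each $t\le T-1$,*

$$\sum_{u=t}^{T-1}(k_u-1)^+\le\#\{u\ge t:\ u\text{ is exact}\}. \tag{3}$$

*Consequently,*

$$k_t+\dots+k_{T-1}\le T-t\qquad\text{for each }t. \tag{4}$$

*If budgets are tight, each period's entire budget goes to one group.*

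*Proof.* Let $P$ be the set of pairs $(i,u)$ with $u\ge t$ and $i\in K_u$. Let $U$ be the set of periods $u\ge t$ that are exact or have $k_u\ge1$. Inequality (3) says that $|P|\le|U|$, which implies (4). Suppose instead that $|P|>|U|$.

For $x$ in a small ball about zero in $\mathbb R^P$, change the plan from period $t$ onward as follows. Add $x_{iu}$ to each partial treatment. Leave untreated groups untreated, and keep fully treated groups fully treated at their new infection levels. By continuity, the constraints $0\le F_u\le I_u$ still hold. So do the budget constraints outside $U$, which were slack.

Every $I^i_u(x)$ is concave in $x$. Indeed, $I^i_{u+1}$ equals either $\Gamma^i(I_u)$ minus an affine function of $x$, or $\Gamma^i(I_u)-\alpha^iI^i_u$. Both are concave and nondecreasing in $I_u$, so the claim follows by induction.

Spending in period $u$, denoted $E_u(x)$, is therefore concave as well. Let $g_u$ be a supergradient of $E_u$ at zero. Since $|P|>|U|$, some $d\ne0$ is orthogonal to all $g_u$ with $u\in U$. Then

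$$E_u(\varepsilon d)\le E_u(0)\qquad(u\in U) \tag{5}$$

for small $\varepsilon$ of either sign, and all these plans are feasible.

Let $u$ be the first period in which $d$ is nonzero. If $u=T-1$, then $d$ has a single nonzero entry and $E_{T-1}(\varepsilon d)$ is affine and nonconstant, contrary to (5). Hence $u\le T-2$. The vector $I_{u+1}(\varepsilon d)$ is affine and nonconstant in $\varepsilon$, and $F_{u+1}(\varepsilon d)$ is affine. It follows that

$$s\cdot I_{u+2}=s\cdot\Gamma(I_{u+1})-s\cdot(\alpha\circ F_{u+1})$$

is strictly concave in $\varepsilon$. So $J$ is strictly concave in $\varepsilon$ and cannot have a minimum at zero, a contradiction.

Under tight budgets the right side of (3) vanishes, and Lemma 1 gives the last assertion. □

The next theorem shows that (4) cannot be strengthened, even in the original model with a constant budget.

**Theorem 2.** *Fix $\delta\in(0,1]$ and nonnegative integers $k_1,\dots,k_{T-1}$ satisfying (4). For some number of groups, there is an instance of (2) with a constant budget whose unique optimal plan partially treats exactly $k_t$ groups in each period $t$.*

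*Proof.* Put $n=T-1$. We may assume that $\sum_tk_t=n$. Otherwise, prefix a period with $n+1-\sum_tk_t$ partially treated groups, realize the longer sequence, and discard its first period. The continuation of a unique optimum is uniquely optimal.

The construction begins with the linear case $\theta^i=0$ and $p^i=1$. Write $b^i=1-\mu^i-\alpha^i$, and take each $N^i$ larger than $I^i_1$.

*The plan.* For each date $\tau\le n$, create $k_\tau$ *pivot* groups and one *filler* group. The plan $F^*$ leaves a group untreated before its date and treats it fully afterward. At its date, it treats half the sick of a pivot and all the sick of a filler.

One more treatment in a pivot at its date $\tau$ changes the sequence of expenditures by

$$(0,\dots,0,\ 1,\ -\alpha,\ -\alpha b,\ \dots,\ -\alpha b^{\,n-\tau-1}), \tag{6}$$

with the 1 in position $\tau$. Let $(\alpha,b)$ range over $\alpha,b>0$, $\alpha+b<1$. The last $n-\tau+1$ entries are linearly independent polynomials, so these vectors span a space of dimension $n-\tau+1$. Choose the pivots' parameters one at a time, latest dates first. By (4), each new vector can be taken outside the span of its predecessors. The $n$ vectors (6) are then independent.

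Give each pivot initial infection 1, and let $E_t$ be total spending on pivots. Give each filler $\alpha=1/4$ and $b=1/2$. If the filler of date $\tau$ has $z_\tau$ sick at that date, spending on fillers in period $t$ is $\sum_{\tau\le t}2^{\tau-t}z_\tau$. Choose initial infections so that

$$z_1=M-E_1,\qquad z_t=M-E_t-\tfrac12(M-E_{t-1})\quad(t\ge2).$$

These numbers are positive for large $M$, and $F^*$ spends exactly $M$ in every period.

*Optimality.* Put $\nu_t=(\delta^T/(3T))^t$ and define

$$\lambda^i_T=\delta^{T-1}s^i,\qquad c^i_t=\alpha^i\lambda^i_{t+1}-\nu_t,\qquad \lambda^i_t=\delta^{t-1}s^i+(1-\mu^i)\lambda^i_{t+1}-(c^i_t)^+.$$

Each $\lambda^i_t$ is continuous in $s^i$ and lies in $[\delta^Ts^i,Ts^i]$. For a group of date $\tau$, we can therefore choose $s^i>0$ so that $\alpha^i\lambda^i_{\tau+1}$ equals $\nu_\tau$ for a pivot and $2\nu_\tau$ for a filler. The same bounds give $c^i_t<0$ for $t<\tau$ and $c^i_t>0$ for $t>\tau$.

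Summing $\lambda_t\cdot I_t-\lambda_{t+1}\cdot I_{t+1}$ over $t$ shows that, for any plan,

$$J=\text{constant}+\sum_t\nu_t\Bigl(M-\sum_iF^i_t\Bigr)+\sum_{c^i_t>0}c^i_t(I^i_t-F^i_t)+\sum_{c^i_t<0}|c^i_t|F^i_t. \tag{7}$$

Exactly $n$ of the $c^i_t$ vanish, so (7) contains $Rn$ constraint slacks. Each has a positive coefficient and is zero at $F^*$. A change of plan that preserves all of them is determined by the $n$ partial treatments and leaves spending unchanged. By the independence of (6), that change is zero. The slacks are thus affine coordinates on $\mathbb R^{Rn}$, and $F^*$ is the unique optimum.

*Restoring transmission.* Now let every $\theta^i$ equal a small $\theta>0$. By the inverse function theorem, the same slacks remain smooth coordinates near $F^*$, uniformly for small $\theta$. On a fixed small cube about zero in these coordinates, all partial derivatives of $J$ remain positive.

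Let $F^\theta$ be the plan at which these slacks vanish. It is feasible and has the same treatment pattern as $F^*$, because all other constraints were strict at $F^*$. It is strictly better than every other feasible plan in the cube. As $\theta\to0$, any limit of optimal plans is feasible in the linear problem and costs at most $J(F^*)$, so it equals $F^*$. For small $\theta$, all optimal plans therefore lie in the cube and equal $F^\theta$. □

For example, the sequence $(T-1,0,\dots,0)$ gives an optimal first budget that partially treats $T-1$ groups.

## 3 Generalization to groups that infect one another

Let $B=(\beta^{ij})$ be any nonnegative matrix, and let each period have length $h$. The dynamics are now

$$I_{t+1}=I_t+h\,[f(I_t)-\alpha\circ F_t],\qquad f^i(I)=(N^i-I^i)\bigl(\eta^i+(BI)^i\bigr)-\mu^iI^i, \tag{8}$$

where $\mu^i\ge0$, and $\eta^i\ge0$ is a rate of infection from outside. The objective and constraints are unchanged, with $\delta=e^{-rh}$ and $r\ge0$. Model (2) is the case $h=1$, $\eta=0$, $B=\operatorname{diag}(\theta^i/N^i)$.

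Fix a calendar horizon $H$. The following replaces Assumption 1.

**Assumption 2.** *$hT\le H$ and $hL<1$, where $L=\max_i\{\mu^i+\alpha^i+\eta^i+(BN)^i\}$.*

The second inequality generalizes the one in (2). It keeps infections positive and in $X$, and it gives the monotonicity used in Lemma 1, which remains valid.

Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $B,\eta,\mu,\alpha,N,p,s,r,H$. They do not depend on $h$, $T$, the budgets, or the initial infections.

Put $w^i=p^i/\alpha^i$. Moving money within a set $K$ of groups changes infections by a vector in

$$V_K=\{v:\ w\cdot v=0,\ v^j=0\text{ for }j\notin K\}.$$

Since

$$f(I+v)=f(I)+Df(I)v-v\circ Bv, \tag{9}$$

the second-order effect on new infections, valued at the cost of curing them, is $-Q(v)$, where

$$Q(v)=w\cdot(v\circ Bv).$$

Call $K$ *divisible* if $Q\le0$ on $V_K$.

For a pair, take $v^i=1/w^i$ and $v^j=-1/w^j$. Then $Q(v)$ is the left side of (1), so a pair is divisible exactly when it is not assortative. Subsets of divisible sets are divisible. Hence, if all pairs are assortative, no divisible set has two members.

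A pair is assortative at all prices if $\beta^{ii}>\beta^{ji}$ and $\beta^{jj}>\beta^{ij}$. Two groups with no internal transmission are always divisible. Under proportionate mixing, $\beta^{ij}=a^ia^j$, condition (1) reads $(a^i-a^j)(a^i/w^i-a^j/w^j)>0$.

We first need a second-order condition. For a direction $d=(d_t)$ of change in a plan, let $\xi_t$ be the derivative of $I_t$ along $d$. Call $d$ *neutral* if $d^i_t=0$ for untreated groups, $d^i_t=\xi^i_t$ for fully treated groups, and $p\cdot d_t=0$ whenever the budget is exhausted. Put $m_t=\sum_{u=t}^T\delta^{u-1}$.

**Lemma 2.** *Under Assumption 2, for each neutral direction at an optimal plan there are vectors $\rho_1,\dots,\rho_T$ such that:*

*(a) $\sum_{t<T}m_{t+1}\,\rho_{t+1}\cdot(\xi_t\circ B\xi_t)\le0$;*

*(b) for each $t<T$, the ratio $\rho^i_{t+1}/w^i$ is the same for all $i\in K_t$;*

*(c) $c\le\rho^i_t\le C$ and $|\rho_{t+1}-\rho_t|\le Ch$.*

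*Proof.* Infections are polynomials in $F$. Write the binding constraints as $g_j(F)\le0$ for $j\ge1$, and let $g_0$ be $J$ minus its minimum. Neutrality gives $\nabla g_j\cdot d=0$ for $j\ge1$. Reversing $d$ does not affect (a), so assume $\nabla g_0\cdot d\le0$.

Put $q_j=\frac12d^\top\nabla^2g_j\,d$. No $z$ satisfies $\nabla g_j\cdot z+q_j<0$ for all $j\ge0$, since $F+\varepsilon d+\varepsilon^2z$ would then be feasible and cheaper for small $\varepsilon>0$.

Gordan's theorem states that finitely many linear forms are either all negative at some point or have a nontrivial nonnegative combination equal to zero. Apply it to the forms $\nabla g_j\cdot z+q_j\tau$ and $-\tau$. It yields nonnegative multipliers, not all zero and vanishing on slack constraints, for which

$$\mathcal L=yJ+h\sum_{t<T}\bigl[\nu_t(p\cdot F_t-M_t)+\gamma_t\cdot(F_t-I_t)-b_t\cdot F_t\bigr]$$

has zero gradient and a nonnegative second derivative along $d$. Define

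$$\lambda_T=y\delta^{T-1}s,\qquad \lambda_t=y\delta^{t-1}s-h\gamma_t+(\mathrm{Id}+hDf(I_t))^\top\lambda_{t+1}.$$

The gradient condition is

$$\alpha^i\lambda^i_{t+1}=\nu_tp^i+\gamma^i_t-b^i_t. \tag{10}$$

Since $I^i_t>0$, the multipliers $\gamma^i_t$ and $b^i_t$ are not both positive. Thus $0\le\gamma^i_t\le\alpha^i(\lambda^i_{t+1})^+$.

If $y=0$, backward induction gives $\lambda=\gamma=0$ and $b_t=\nu_tp$. A positive $\nu_t$ would then require both $F_t=0$ and $p\cdot F_t=M_t$. So all multipliers would vanish, and we may take $y=1$.

Set $\rho_t=\lambda_t/m_t$. Equation (10) gives (b).

Let $\zeta_t$ be the coefficient of $\varepsilon^2$ in $I_t(F+\varepsilon d)$. Then $\zeta_1=0$ and, by (9),

$$\zeta_{t+1}=(\mathrm{Id}+hDf(I_t))\zeta_t-h\,\xi_t\circ B\xi_t.$$

With $\gamma_T=0$, the coefficient of $\varepsilon^2$ in $\mathcal L$ is

$$\sum_t(\delta^{t-1}s-h\gamma_t)\cdot\zeta_t=-h\sum_{t<T}\lambda_{t+1}\cdot(\xi_t\circ B\xi_t).$$

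This proves (a).

For (c), the off-diagonal entries of $Df$ are nonnegative. The bound on $\gamma$ therefore gives, inductively, $\lambda_t\ge\delta^{t-1}s+(1-hL)\lambda_{t+1}>0$. So $\rho^i_t/s^i$ is at least the average of $(1-hL)^j$ over $0\le j\le T-t$ with weights proportional to $\delta^j$. Both sequences are nonincreasing, so this is at least the unweighted average, which is at least $(1-e^{-HL})/(HL)$.

The bound on $\gamma$ also lets us write

$$\rho_t=\pi_ts+(1-\pi_t)(\mathrm{Id}+hD_t)\rho_{t+1},\qquad \pi_t=\frac{\delta^{t-1}}{m_t}\le\frac{e^{rH}}{T-t+1},$$

with matrices $|D_t|\le C$ and $\rho_T=s$. This gives first $|\rho_t|\le e^{CH}|s|$ and then $|\rho_t-s|\le Ch(T-t)$. Finally,

$$|\rho_t-\rho_{t+1}|\le\pi_t|s-\rho_{t+1}|+Ch\le Ch.\qquad\square$$

We can now bound how often a set that is not divisible shares the budget.

**Theorem 3.** *Let Assumption 2 hold, and suppose that $K$ is not divisible. For every optimal plan and every run of consecutive decision periods,*

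$$\#\{t\text{ in the run}:K\subseteq K_t\}\le\#\{t\text{ in the run}:t\text{ is exact}\}+C.$$

*In particular, if all pairs are assortative and budgets are tight, the entire budget goes to one group in all but at most $C$ decision periods.*

*Proof.* Fix a unit vector $v\in V_K$ with $Q(v)>0$. Consider a block of periods $a,\dots,b$, of calendar length $\ell=h(b-a+1)$. Let $E$ be the set of its periods with $K\subseteq K_t$, and let $z$ be the number of its exact periods. We show that $|E|\le z+R$ whenever $\ell$ is at most a constant $\ell_0$.

Suppose $|E|>z+R$. Define a matrix $Y_t$ by setting $(Y_t\xi)^i=\xi^i$ for fully treated groups. If $K_t$ is nonempty, use the coordinate of one of its members to make $p\cdot Y_t\xi=0$. Set all other coordinates to zero.

For scalars $u_t$ that vanish outside $E$, put

$$d_t=Y_t\xi_t-\frac{u_t}{h}\,\frac v\alpha$$

within the block, and $d_t=0$ outside it. Then $\xi_a=0$ and, within the block,

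$$\xi_{t+1}=(\mathrm{Id}+hA_t)\xi_t+u_tv,\qquad A_t=Df(I_t)-\operatorname{diag}(\alpha)Y_t,\quad |A_t|\le C.$$

Require $p\cdot d_t=0$ in the exact periods of the block, and require $\xi_{b+1}=0$. These are $z+R$ homogeneous linear equations in $|E|$ unknowns, so they have a nonzero solution. The resulting direction is neutral, and $\xi$ vanishes outside the block. The first nonzero $u_t$ shows that $\xi$ does not vanish identically.

Write $\xi_t=\sigma_tv+\psi_t$, where

$$\sigma_t=\sum_{a\le j<t}u_j,\qquad \psi_t=h\sum_{a\le j<t}A_j\xi_j.$$

Use the norm $\|x\|^2=\sum_{t=a}^bm_{t+1}|x_t|^2$. By Cauchy–Schwarz, $|\psi_t|^2\le Ch\ell\sum_{a\le j<t}|\xi_j|^2$. The weights $m_t$ decrease, so

$$\|\psi\|\le C\ell\|\xi\|,\qquad \bigl|\,\|\sigma\|-\|\xi\|\,\bigr|\le C\ell\|\xi\|.$$

The vector $v\circ Bv$ is supported on $K$. By Lemma 2(b) and (c), $\rho_{t+1}\cdot(v\circ Bv)\ge cQ(v)$ for $t\in E$. By (c), it is at least $cQ(v)-C\ell$ throughout the block. For $\ell\le1$, the sum in (a) is therefore at least

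$$(cQ(v)-C\ell)\|\sigma\|^2-C\|\psi\|(\|\sigma\|+\|\xi\|)\ \ge\ (cQ(v)-C'\ell)\|\xi\|^2,$$

for another such constant $C'$. This is positive when $\ell\le\ell_0$ for a suitable $\ell_0$, contradicting (a).

If $h\le\ell_0$, any run splits into at most $1+2H/\ell_0$ such blocks, and we add their bounds. If $h>\ell_0$, there are at most $H/\ell_0$ periods altogether. The final assertion follows by summing over pairs and applying Lemma 1. □

The Appendix shows that $C$ cannot in general be zero. When cross-infection is weak, however, no exceptions are needed.

**Corollary.** *Fix $\eta,\mu,\alpha,N,p,s,r,H$ and positive diagonal entries of $B$. There is an $\varepsilon>0$ such that, if all off-diagonal entries are at most $\varepsilon$, the conclusions of Theorem 1 hold for (8) whenever Assumption 2 does.*

*Proof.* The bounds in Lemma 2(c) are uniform over off-diagonal entries in $[0,1]$. For small $\varepsilon$, therefore, $\rho_t\cdot(\xi\circ B\xi)>0$ whenever $\xi\ne0$.

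If $|P|>|U|$ in the notation of Theorem 1, counting equations gives a nonzero neutral direction. By (a), $\xi_t=0$ for all $t<T$, so $d_t=0$ for $t\le T-2$. Since $k_{T-1}\le1$, neutrality and Lemma 1 force $d_{T-1}=0$ as well, a contradiction. □

Conversely, every divisible set can share the budget persistently. No better criterion can therefore be stated in terms of $B$ and $w$.

**Theorem 4.** *Fix $B$, $w$, and a divisible set $K$ with $|K|\ge2$. There are parameters $N,\eta,\mu,s,p,\alpha$ with $p/\alpha=w$, initial infections, a constant budget, and $H>0$ with the following property. Whenever $hT\le H$, Assumption 2 holds, budgets are tight, and some optimal plan has $K_t=K$ for all $t\le T-2$.*

*If $Q$ is negative definite on $V_K$, every optimal plan has this property. If the restriction of $B$ to $K$ is irreducible, one can take $\eta=0$.*

*Proof.* We construct an initial state $x$ that it is optimal to maintain. For $j\notin K$, take $N^j=x^j$ and $\mu^j=\eta^j=0$. For $i\in K$, write

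$$S^i=N^i-x^i,\qquad \phi^i=\eta^i+(Bx)^i,\qquad a^i=\frac1{w^i}\sum_{j\in K}w^jS^j\beta^{ji}.$$

The function $G=\sum_{i\in K}w^if^i$ has $\partial_iG(x)=w^i(a^i-\phi^i-\mu^i)$ for $i\in K$. We arrange that

$$a^i-\phi^i-\mu^i\text{ is the same for all }i\in K,\qquad f^i(x)>0\text{ for all }i\in K. \tag{11}$$

In general, take every coordinate of $x$ equal to 1. On $K$, take $S^i=\mu^i=1$ and $\eta^i=\omega+a^i-(Bx)^i$, with $\omega$ large.

In the irreducible case, take $\eta=0$ instead. The Markov chain on $K$ with rates $\beta^{ij}$ has a positive stationary vector $\pi$, so $\sum_{j\in K}\pi^j\beta^{ji}=\pi^i\sum_{j\in K}\beta^{ij}$. Setting $S^i=\pi^i/w^i$ gives $a^i=S^i\sum_{j\in K}\beta^{ij}>0$. Let every coordinate of $x$ equal a small $\varepsilon$, and put $\mu^i=a^i-\phi^i-\frac12\min_{j\in K}a^j$. Then $0<\mu^i<a^i$ and $f^i(x)\ge\varepsilon(a^i-\mu^i)>0$, so (11) holds.

Set $M=G(x)$. By (9) and (11), $G(x+v)=M-Q(v)\ge M$ for $v\in V_K$. For $I\in X$, put

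$$y=\sum_{i\in K}w^i(I^i-x^i),\qquad z=\sum_{j\notin K}w^j(x^j-I^j)\ge0.$$

The distance from $I$ to $x+V_K$ is at most a constant times $|y|+z$. Since $G$ is Lipschitz on bounded sets, there is a $\Lambda>0$ with

$$G(I)\ge M-\Lambda(|y|+z)\qquad(I\in X). \tag{12}$$

Choose $p^i>2M/x^i$ and $\alpha^i=p^i/w^i$. Let $s^i=w^i$ on $K$ and $s^j=w^j/4$ elsewhere. Infections in group $i$ fall at a rate of at most $\mu^iN^i+M/w^i$. We can therefore take $H$ so small that $HL<1$, $6\Lambda H\le1$, and $I_t\ge x/2$ under every feasible plan. Budgets are then tight. The constant plan $F_t=f(x)/\alpha$ costs $M$, maintains $x$, and has $K_t=K$.

For any feasible plan, let

$$D_t=h\sum_{u<t}\Bigl(M-\sum_{i\in K}p^iF^i_u\Bigr)$$

be the cumulative money withheld from $K$. This sequence is nondecreasing. Also $z_t\le D_t$, because $f^j\ge0$ outside $K$. By (12), $e_t=D_t-y_t$ satisfies

$$e_1=0,\qquad e_{t+1}=e_t+h(M-G(I_t))\le e_t+h\Lambda(|e_t|+2D_t). \tag{13}$$

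The map $e\mapsto e+h\Lambda|e|$ is increasing, so induction gives $e_t\le3\Lambda h(t-1)D_t\le D_t/2$. Hence

$$s\cdot(I_t-x)=y_t-z_t/4\ge D_t/4\ge0.$$

The constant plan thus minimizes social cost at every date. Imposing the tie-breaking convention changes only its last decision.

Any optimal plan must have $D_t=z_t=y_t=0$ for all $t$. Then $I_t-x\in V_K$, and (13) gives $Q(I_t-x)=0$ for $t\le T-1$. If $Q$ is negative definite on $V_K$, it follows that $I_t=x$ for $t\le T-1$. This determines $F_1,\dots,F_{T-2}$. □

## 4 Extensions to a wealth constraint and to continuous reallocation

Suppose first that the authority can borrow and save. ALS's Theorem 11 shows that it should spend everything on one group in one period, provided that its wealth can never cover a group. The following holds at every level of wealth.

**Theorem 5.** *Under Assumption 1, replace the period budgets by $\sum_t\delta^{t-1}p\cdot F_t\le W$. Then every optimal plan has $\sum_tk_t\le1$.*

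*Proof.* Use the perturbations of Theorem 1 with $t=1$. Total discounted spending is concave in $x$. If $|P|\ge2$, some $d\ne0$ is orthogonal to a supergradient at zero, so small moves along $\pm d$ do not raise it. As before, $d$ cannot be confined to the last decision period. Then $J$ is strictly concave along $d$, contradicting optimality. □

Now return to cross-infection, and let the authority reallocate at every instant, as in Rowthorn et al. (2009). It chooses a measurable $F$ to minimize $\int_0^He^{-rt}s\cdot I\,dt$, subject almost everywhere to

$$\dot I=f(I)-\alpha\circ F,\qquad 0\le F\le I,\qquad p\cdot F\le M(t).$$

Initial infections are positive, so infections stay in $X$ and are bounded away from zero. Let $K(t)$ be the set of partially treated groups.

**Theorem 6.** *Let $M$ be positive and of bounded variation. Under every optimal plan, $K(t)$ is divisible for almost every $t$. Conversely, if $K$ is divisible and $|K|\ge2$, the data constructed in Theorem 4 admit an optimal plan with $K(t)=K$ throughout.*

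*Hence, given $B$ and $w$, all pairs are assortative if and only if, for all values of the remaining data, every optimal plan partially treats at most one group at almost every instant.*

*Proof.* For the converse, repeat the proof of Theorem 4 with integrals. Inequality (13) becomes $\dot e\le\Lambda(|e|+2D)$ with $e(0)=0$. Gronwall's inequality applied to $e^+$ gives $e(t)\le2(\exp(\Lambda t)-1)D(t)\le D(t)/2$. Optimality of the constant plan follows as before.

For the first assertion, suppose that an optimal plan $\bar F$, with path $\bar I$, violates it. Then there are a set $K$, a vector $v\in V_K$ with $Q(v)>0$, a number $\varepsilon>0$, and a set $E$ of positive measure on which

$$\varepsilon\le\bar F^i\le\bar I^i-\varepsilon\qquad(i\in K).$$

Choose a density point $t_0\in(0,H)$ of $E$ at which $M$ is differentiable. Let $\Omega=[t_0,t_1]$ with $t_1=t_0+\ell$, and let $\ell\to0$. Both $M$ and $\bar I$ stay within $O(\ell)$ of their values at $t_0$ on $\Omega$. We construct a feasible plan that saves an amount of order $\ell^3$.

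*Step 1: making room.* Outside $E$ the constraints on $K$ may bind, so we first loosen them. Choose $Z$ with $\Omega\setminus E\subseteq Z\subseteq\Omega$ and $0<|Z|=o(\ell)$, such that at least half of $Z$ lies in $E$. Let $a$ be the average of $\bar F$ on $Z$, and put $\hat F^i=(a^i-C_1\ell)^+$.

For a large constant $C_1$ and small $\ell$, throughout $\Omega$ we have $0\le\hat F\le\bar I$, $p\cdot\hat F\le M$, and

$$\varepsilon/3\le\hat F^i\le\bar I^i-\varepsilon/3\qquad(i\in K).$$

Put $g=\ell(\hat F-\bar F)\mathbf 1_Z$ and $\tilde F=\bar F+g$. Then $\tilde F$ satisfies all constraints evaluated at $\bar I$. For $i\in K$, the distance of $\tilde F^i$ from both $0$ and $\bar I^i$ is at least $\ell\varepsilon/3$ on $Z$, and at least $\varepsilon$ on $\Omega\setminus Z$. Moreover,

$$\int_\Omega|g|=o(\ell^2),\qquad \int_\Omega g=\ell|Z|(\hat F-a)=o(\ell^3). \tag{14}$$

*Step 2: oscillating.* Fix $i_0\in K$, and let $\mathbf e$ be its coordinate vector. Define a bounded matrix $Y(t)$ by $(Y\xi)^j=(\tilde F^j/\bar I^j)\xi^j$ for $j\notin K$. Choose coordinate $i_0$ so that $p\cdot Y\xi=0$, and set the others to zero. Note that $Yv=0$. Put $A=Df(\bar I)-\operatorname{diag}(\alpha)Y$.

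Cut $\Omega$ into $R+2$ equal intervals. Let the scalar function $u$ vanish on $Z$ and be constant on the rest of each interval. Let $\chi$ solve $\dot\chi=A\chi+uv$ with $\chi(t_0)=0$. The $R+1$ homogeneous linear conditions

$$\chi(t_1)=0,\qquad \int_\Omega e^{-rt}s\cdot\chi\,dt=0 \tag{15}$$

have a solution $u\ne0$. Scale it so that $\max|u|=\kappa$, where $\kappa>0$ is fixed with $\kappa|v^i|\le\varepsilon/6$ and $\kappa|v^i|/\alpha^i\le\varepsilon/2$ for all $i$.

Put $\sigma(t)=\int_{t_0}^tu$ and $\Sigma=\int_\Omega\sigma^2$. Then $|\sigma|\le\kappa\ell$ and $\chi=\sigma v+O(\ell^2)$. On one of the $R+2$ intervals, $\sigma$ is within $o(\ell)$ of an affine function of slope $\pm\kappa$. Thus $\Sigma$ lies between two positive multiples of $\ell^3$.

Define

$$q=\frac{\Sigma\,\mathbf 1_{\Omega\setminus Z}}{|\Omega\setminus Z|}\Bigl(v\circ Bv-\frac{Q(v)}{w^{i_0}}\mathbf e\Bigr).$$

This function takes values in $V_K$ and is $O(\ell^2)$. Follow $\bar F$ until $t_0$, and on $\Omega$ use

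$$F=\tilde F+Y\xi-(uv+q)/\alpha,\qquad \xi=I-\bar I.$$

By (9),

$$\dot\xi=A\xi+uv+q-\alpha\circ g-\xi\circ B\xi,$$

so $\xi=O(\ell)$. The difference $\psi=\xi-\chi$ solves $\dot\psi=A\psi+q-\alpha\circ g-\xi\circ B\xi$. By (14) and Gronwall's inequality, $\psi=o(\ell^2)$ uniformly. In particular, $\xi=\sigma v+O(\ell^2)$ and $Y\xi=O(\ell^2)$.

The new plan is feasible on $\Omega$. It spends $p\cdot\tilde F$. Outside $K$ it treats the fraction $\tilde F^j/\bar I^j$ of the sick. For $i\in K$, we have $|\xi^i|\le\ell\varepsilon/6+O(\ell^2)$, while $|F^i-\tilde F^i|$ is $O(\ell^2)$ on $Z$ and at most $\varepsilon/2+O(\ell^2)$ elsewhere. These changes fit within the margins of Step 1.

By (15), the cost incurred on $\Omega$ changes by $\int_\Omega e^{-rt}s\cdot\psi=o(\ell^3)$. Integrating the equation for $\psi$ and using (14) gives

$$\xi(t_1)=\int_\Omega q-\Sigma\,(v\circ Bv)+o(\ell^3)=-\frac{\Sigma\,Q(v)}{w^{i_0}}\,\mathbf e+o(\ell^3). \tag{16}$$

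*Step 3: keeping the gain.* After $t_1$, use the feasible rule $F^i=\min(\bar F^i,I^i)$. Then $F^i-\bar F^i=\vartheta^i\xi^i$ for some measurable $\vartheta^i\in[0,1]$. Since $f$ is quadratic,

$$\dot\xi=\Bigl[Df\bigl(\tfrac12(I+\bar I)\bigr)-\operatorname{diag}(\alpha\circ\vartheta)\Bigr]\xi.$$

The bracketed matrix is bounded, with nonnegative off-diagonal entries and diagonal entries at least $-L$. Its transition matrices are therefore bounded and nonnegative, with diagonal entries at least $e^{-LH}$.

The change in cost after $t_1$ is thus $\lambda\cdot\xi(t_1)$, where the coordinates of $\lambda$ lie between positive constants independent of $\ell$. By (16), the total change is at most $-c_1\ell^3+o(\ell^3)$ for some $c_1>0$. This contradicts optimality. □

## 5 Conclusion

The case for focusing extends well beyond isolated groups with tight budgets, and two things limit it. An authority that decides period by period may divide today's budget so that a later one exactly covers certain groups. An authority facing a pair that is not assortative may divide its budget persistently. When all pairs are assortative and reallocation is continuous, neither motive operates.

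The results assume deterministic dynamics, constant marginal treatment costs, and a finite horizon, and the constant in Theorem 3 may grow quickly with that horizon. Theorem 4 shows that a divisible set shares the budget for some parameter values, which need not include those of a given epidemic. Which of several heterogeneous groups should come first is a separate question that these theorems do not answer.

## Appendix: Why Theorem 3 needs its constant

In (8), take two groups with $T=3$, $h=\delta=N^i=1$, $\eta=0$, and all $\beta^{ij},\mu^i,\alpha^i$ equal to $0.1$. Let $s=(1,2)$ and $I_1=(1/4,1/4)$. Under tight budgets, with the last decision made optimally, $J$ is a constant plus $\Psi(I_2)$, where $\Psi(I)=s\cdot(2I+f(I))$.

Let $x$ be the state reached by $F_1=(0.01,0.01)$. Set $w=\nabla\Psi(x)$, $p=\alpha\circ w$, and $M_1=M_2=p\cdot F_1$. Since

$$w^i=s^i\bigl(1.9-0.1(x^1+x^2)\bigr)+0.1\sum_js^j(1-x^j),$$

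we have $w^1<w^2<2w^1$. Thus $M_t/p^i\le0.03$, and budgets are tight.

Moving along the first budget line changes $I_2$ in the direction $v=(1/w^1,-1/w^2)$, and

$$\Psi(x+\varepsilon v)=\Psi(x)-0.1\,\varepsilon^2(s\cdot v)(v^1+v^2).$$

Here $s\cdot v<0<v^1+v^2$, so the divided allocation is uniquely optimal in period 1.

Now raise $\beta^{11}$ and $\beta^{22}$ slightly, holding everything else fixed. The pair becomes assortative and budgets remain tight. By continuity, the optimal first budget is still divided.
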